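# Universality of the Stokes problem with slip boundary conditions, and the limits of its reduction to Poisson problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Stokes problem with constant viscosity and slip boundary conditions can reproduce any compact, symmetric, positive semidefinite operator that annihilates constants. For a suitable viscosity and a suitable polygon or polyhedron, in general multiply connected, the inverse of the pressure Schur complement is arbitrarily close to that operator in norm. The proof rests on a slender junction that acts as an ideal transformer. The same junction embeds every sparse integer linear system with polynomially bounded entries and inverse into a free-slip flow, in a polyhedron with a nearly linear number of faces. It also shows that, for the lowest order $H(\mathrm{div})$-conforming discontinuous Galerkin method, graph Laplacians cannot precondition the pressure uniformly over simply connected polygons, even with low rank corrections. On a fixed simply connected polygon with quasi-uniform meshes, the auxiliary space preconditioner for this method leaves exactly one unbounded eigenvalue per re-entrant corner.

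## 1. Introduction

In this paper we ask how far the Stokes problem with slip boundary conditions can be from a Poisson problem. On a polygon or polyhedron $\Omega\subset\mathbb R^d$, $d=2,3$, the equations are

$$-\mathbf{div}\,(2\nu\boldsymbol\varepsilon(\boldsymbol u))+\nabla p=\boldsymbol f,\qquad \operatorname{div}\boldsymbol u=g\qquad\text{in }\Omega,\tag{1.1}$$

$$\boldsymbol u\cdot\boldsymbol n=0,\qquad (2\boldsymbol\varepsilon(\boldsymbol u)\boldsymbol n+\beta\boldsymbol u)\cdot\boldsymbol t=0\qquad\text{on }\partial\Omega.\tag{1.2}$$

Here $\boldsymbol\varepsilon(\boldsymbol u)$ is the symmetric gradient, $\boldsymbol t$ is any tangent vector, $\nu>0$ is a constant viscosity, and $\beta\ge0$ is the reciprocal of the slip length. Free slip corresponds to $\beta=0$.

Ayuso de Dios, Brezzi, Marini, Xu and Zikatanov [2] discretized the free-slip problem by $H(\mathrm{div})$-conforming discontinuous Galerkin (DG) methods and built a preconditioner from a few Laplacians. They proved that it is uniform in the mesh size on convex domains, and observed equally good iteration counts on an L-shaped domain. They also proposed the reduction to Poisson equations as a general strategy. This is attractive in complicated geometries, because graph Laplacian systems can be solved in nearly linear time whatever the graph [14].

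Existing results suggest that the pressure does behave like the solution of a scalar diffusion problem. For no-slip walls, the pressure Schur complement is uniformly equivalent to a combination of a mass operator and a Laplacian on slender domains [13] and on periodic pillar arrays [16]. Xin, Xie and Gong [15] proved this, with a weighted Laplacian, for every family of domains with bounded Hardy constants, including all bounded simply connected planar domains. For periodic obstacles with slip, homogenization leads to the laws of Darcy and Brinkman [1].

We prove that for slip walls no such general principle exists. Symmetry, positivity and the annihilation of constants are the only constraints on strong limits of the operator $g\mapsto p$, and every compact operator with these properties is a limit in norm (Theorem 2.1). This holds for $d=2,3$ and for each fixed $\beta\ge0$. The domains are in general multiply connected, and the viscosity is rescaled, as it is in the derivation of Darcy's law.

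The mechanism is as follows. In a slowly widening channel with slip walls, the fluid moves almost as a rigid plug and dissipates very little. If a thin wedge divides the channel in two, unequal fluxes in the branches require shear at the tip, which costs much more. The junction therefore responds only to the combination $2p_0-p_+-p_-$ of the three adjacent pressures. Networks of such junctions approximate every positive semidefinite form that vanishes on constants.

We obtain three further results for $\beta=0$.

- A sparse integer system with $m$ nonzeros, and with polynomially bounded entries and inverse, is optimally preconditioned by Stokes flow in a polyhedron with $O(m\log m)$ faces (Theorem 5.2). This concerns the continuous problem and is not a hardness result for shape-regular meshes.
- For the lowest order method of [2], there are simply connected polygons with quasi-uniform meshes of $N$ triangles on which every graph Laplacian preconditioner for the pressure has condition number at least $cN/(r+1)$, even after $r$ dimensions are removed (Theorem 6.1).
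- On a fixed simply connected polygon with quasi-uniform meshes, the preconditioner of [2] leaves one eigenvalue of order $h^{2\pi/\omega-2}$ for each re-entrant angle $\omega$, and all the others are bounded (Theorem 6.3). This explains the L-shaped experiment.

Several ideas come from other settings. Limits of scalar diffusion energies are Dirichlet forms [4, 12]. In contrast, Camar-Eddine and Seppecher [5] showed that three-dimensional elastic composites of unbounded contrast approximate every nonnegative, lower semicontinuous, objective quadratic energy. Theorem 2.1 is a counterpart of their result for the pressure in a homogeneous fluid. Synthesis with ideal transformers is classical in circuit theory [3]. The binary pairing in Lemma 4.1 is due to Kyng and Zhang [10], see also [6], and the crossing in Lemma 4.2 adapts a device from planar circuits [11]. Discarding one eigenvalue per re-entrant corner appears in the work of Zhang and Xu [17] on fourth order problems.

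Throughout, a *polytope* is a bounded, connected, open polygon or polyhedron with Lipschitz boundary. We write $\|\cdot\|_{k,G}$ for the norm of $H^k(G)$ and $L^2_0(G)$ for the functions in $L^2(G)$ with zero mean. Boldface denotes vector fields, and $\mathbf{curl}\,\psi=(\partial_y\psi,-\partial_x\psi)$. The constants $c,C>0$ are absolute unless we say otherwise, while $C_\theta$ may depend on $\theta$.

## 2. Continuous problem

Let $\boldsymbol H^1_n(\Omega)$ be the space of fields in $\boldsymbol H^1(\Omega)$ with zero normal trace, and set

$$a(\boldsymbol u,\boldsymbol v)=2\int_\Omega\boldsymbol\varepsilon(\boldsymbol u):\boldsymbol\varepsilon(\boldsymbol v)+\beta\int_{\partial\Omega}\boldsymbol u\cdot\boldsymbol v .$$

On a polytope this form is coercive on $\boldsymbol H^1_n(\Omega)$ [2, Lemma 2.1], so (1.1)–(1.2) is well posed. For $\boldsymbol f=0$ and $g\in L^2_0(\Omega)$, the mean-zero pressure is $p=\nu R_\Omega g$. Here $R_\Omega$ is the inverse of the pressure Schur complement at unit viscosity, that is, the symmetric operator determined by

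$$(R_\Omega g,g)=\min\{a(\boldsymbol u,\boldsymbol u):\ \boldsymbol u\in\boldsymbol H^1_n(\Omega),\ \operatorname{div}\boldsymbol u=g\}.\tag{2.1}$$

If $\Omega\subset D$, we regard $L^2_0(\Omega)$ as a subspace of $L^2(D)$ and set $R_\Omega=0$ on its orthogonal complement. Our main result is the following.

**Theorem 2.1.** *Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded domain, and fix $\beta\ge0$. Let $K$ be a compact, symmetric, positive semidefinite operator on $L^2(D)$ with $K1=0$. For every $\epsilon>0$ there exist a polytope $\Omega\subset D$ and a viscosity $\nu>0$ such that*

$$|D\setminus\Omega|<\epsilon,\qquad \|\nu R_\Omega-K\|_{L^2(D)\to L^2(D)}<\epsilon .$$

*Consequently, the strong limits of sequences $\nu_jR_{\Omega_j}$ are exactly the bounded, symmetric, positive semidefinite operators that annihilate constants.*

For instance, on a cube $K$ may be the inverse of any positive power of the Neumann Laplacian. The proof is completed in Section 5.

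We use Korn's inequality in the following form [9]. If $G$ is a bounded convex planar domain and $\boldsymbol v\in\boldsymbol H^1(G)$, there is a rigid motion $\boldsymbol m$ with

$$\|\boldsymbol v-\boldsymbol m\|_{1,G}\le C_G\|\boldsymbol\varepsilon(\boldsymbol v)\|_{0,G},\tag{2.2}$$

where $C_G$ is bounded in terms of the diameter and the inradius. The inequality also holds on each fixed Lipschitz domain. A planar rigid motion tangent to two non-parallel segments vanishes. Hence, on a fixed polygon, $\|\boldsymbol\varepsilon(\cdot)\|_0$ is equivalent to $\|\cdot\|_1$ for fields tangent to two non-parallel sides.

We also need a right inverse of the divergence with an explicit bound.

**Lemma 2.2.** *Let $G$ be the union of $n$ open convex sets of diameter at most $\Delta$, each containing a ball of radius $\varrho$. Call two of them adjacent if they share such a ball, and assume that the resulting graph is connected. Then every $f\in L^2_0(G)$ is the divergence of a field $\boldsymbol v\in\boldsymbol H^1_0(G)$ with*

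$$\|\nabla\boldsymbol v\|_{0,G}\le Cn^2(\Delta/\varrho)^{2d+1}\|f\|_{0,G}.$$

*Proof.* For one convex set, Bogovskii's operator gives the constant $C(\Delta/\varrho)^{d+1}$ [7, Lemma III.3.1]. Split $f$ into $n$ disjointly supported pieces, one in each convex set. Transfer their integrals along a spanning tree, using multiples of the indicators of the shared balls, until every piece has zero mean. Each transferred integral is at most $\|f\|_{L^1}\le C\sqrt n\,\Delta^{d/2}\|f\|_{0,G}$. The norms of the new pieces therefore sum to at most $Cn^{3/2}(\Delta/\varrho)^{d/2}\|f\|_{0,G}$. Solve on each convex set and add the solutions. ∎

Every polytope is such a union. Indeed, consider the arrangement of the planes of its faces, and take the open stars of the cells, of all dimensions, that lie in the polytope.

## 3. Flow through a slender junction

Let $0<\theta\le1/8$ and $s(x)=1+\theta|x|$. We define three *arms*, namely a trunk and two branches, by

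$$J^0=\{x<0,\ |y|<s(x)\},\qquad J^\pm=\{x>0,\ \theta x<\pm y<\theta x+s(x)\}.$$

They communicate through the *gates* $\Gamma^\pm=\{x=0,\ 0<\pm y<1\}$. The junction $J$ is the union of the arms and gates, and $J_b=J\cap\{s<b\}$ for $b\ge2$. Each arm is a truncated sector, and $s$ is homogeneous of degree one about the apex of that sector.

A field on $J_b$ is *admissible* if it belongs to $\boldsymbol H^1(J_b)$, is divergence-free, and is tangent to $\partial J$. No condition is imposed at the ends $s=b$. A field on $J$ is admissible if it is so on every $J_b$. The fluxes $q=(q^+,q^-)$ of a field $\boldsymbol v$ are written as

$$q^\pm=\int_{\Gamma^\pm}v_1\,dy=t\pm t'.$$

We first show that unequal fluxes are expensive.

**Lemma 3.1.** *Let $G=J^0\cap\{x>-1\}$ and let $\Sigma$ be its upper side. Every $\boldsymbol v\in\boldsymbol H^1(G)$ satisfies*

$$|q^+-q^-|\le C\big(\|\boldsymbol\varepsilon(\boldsymbol v)\|_{0,G}+\|\boldsymbol v\cdot\boldsymbol n\|_{0,\Sigma}\big).$$

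*Proof.* The constants in (2.2) and in the trace inequality on $G$ are uniform in $\theta$. Let $\boldsymbol m=\boldsymbol m_0+\omega(-y,x)$ be the rigid motion in (2.2). Along $\Sigma$, the function $\boldsymbol m\cdot\boldsymbol n$ is affine with slope $\pm\omega$. Thus

$$|\omega|\le C\|\boldsymbol m\cdot\boldsymbol n\|_{0,\Sigma}\le C\big(\|\boldsymbol\varepsilon(\boldsymbol v)\|_{0,G}+\|\boldsymbol v\cdot\boldsymbol n\|_{0,\Sigma}\big).$$

The flux difference of $\boldsymbol m$ is $-\omega$. That of $\boldsymbol v-\boldsymbol m$ is bounded by $C\|\boldsymbol v-\boldsymbol m\|_{1,G}$. ∎

Equal fluxes are cheap. The next lemma is proved in Appendix A.

**Lemma 3.2.** *There are admissible fields $\boldsymbol z_q$ on $J$, linear in $q$ and with fluxes $q$, such that*

$$s|\boldsymbol z_q|+s^2|\nabla\boldsymbol z_q|\le C|q|\qquad\text{for }|x|\ge1.\tag{3.1}$$

*The field $\boldsymbol z=\boldsymbol z_{(1,1)}$ satisfies*

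$$\|\nabla\boldsymbol z\|_{0,J}^2\le C\theta,\qquad \|\boldsymbol z\|_{0,J_2}^2\le C/\theta.\tag{3.2}$$

Let $E_b(q)$ be the minimum of $2\|\boldsymbol\varepsilon(\boldsymbol v)\|^2_{0,J_b}$ over admissible fields with fluxes $q$. By Korn's inequality the minimizer exists, is unique, and depends linearly on $q$. The symmetry $y\mapsto-y$ gives

$$E_b(q)=\rho_b\,t^2+\tau_b\,t'^2 .$$

**Proposition 3.3.** *The numbers $\rho_b,\tau_b$ are nondecreasing in $b$, have finite limits $\rho,\tau$, and satisfy*

$$c\theta\le\rho_b\le C\theta,\qquad \tau_b\ge c.\tag{3.3}$$

*Put $E(q)=\rho t^2+\tau t'^2$. For every $\epsilon>0$ there are admissible fields $\boldsymbol v_q$ on $J$, linear in $q$ and with fluxes $q$, which equal $\boldsymbol z_q$ outside a fixed bounded set and satisfy*

$$2\|\boldsymbol\varepsilon(\boldsymbol v_q)\|^2_{0,J}\le E(q)+\epsilon|q|^2.\tag{3.4}$$

*Proof.* Monotonicity follows by restriction. Lemma 3.2 gives the finiteness of the limits and $\rho_b\le C\theta$. Lemma 3.1 gives $\tau_b\ge c$.

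To bound $\rho_b$ from below, use polar coordinates about the apex $(1/\theta,0)$ of the trunk. For $3/(2\theta)<r<2/\theta$, the arc of radius $r$ crosses the trunk inside $J_2$, and its angle is at most $2\theta$. Conservation of flux gives $\int v_r\,d\varphi=-2t/r$ on this arc. Since $\varepsilon_{rr}=\partial_rv_r$, we get $\int\varepsilon_{rr}\,d\varphi=2t/r^2$. The Cauchy–Schwarz inequality yields

$$\|\boldsymbol\varepsilon(\boldsymbol v)\|^2_{0,J_2}\ge\int_{3/(2\theta)}^{2/\theta}\frac{2t^2}{\theta r^3}\,dr\ge c\theta t^2 .$$

For the last assertion, let $\boldsymbol v$ be the minimizer for $E_{2b}(q)$. Its energy outside $J_b$ is at most $E_{2b}(q)-E_b(q)$. Let $G_b$ be the part of one arm where $b<s<2b$. There $\boldsymbol v-\boldsymbol z_q$ has zero flux, so it equals $\mathbf{curl}\,\phi$ with $\phi=0$ on both walls. The trapezoids $G_b$ are dilates of one another, and their walls are not parallel. The inequalities of Korn and Poincaré, with scaling, give

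$$b^{-2}\|\phi\|_{0,G_b}+b^{-1}\|\nabla\phi\|_{0,G_b}+\|\nabla^2\phi\|_{0,G_b}\le C_\theta\|\boldsymbol\varepsilon(\boldsymbol v-\boldsymbol z_q)\|_{0,G_b}.$$

Take a smooth function $\chi$ equal to $1$ near $1$ and to $0$ near $2$. Define $\boldsymbol v_q$ as $\boldsymbol v$ on $J_b$, as $\boldsymbol z_q+\mathbf{curl}(\chi(s/b)\phi)$ on each $G_b$, and as $\boldsymbol z_q$ elsewhere. By (3.1), its energy is at most

$$E(q)+C_\theta\big(E_{2b}(q)-E_b(q)+b^{-2}|q|^2\big).$$

For large $b$ this gives (3.4). ∎

## 4. Abstract setting: networks of junctions

### 4.1. General framework

A *network* consists of a finite set $I$ of nodes and a finite list of junctions $\alpha$. Each junction has a conductance $c_\alpha>0$, a trunk node $\alpha^0$ and branch nodes $\alpha^\pm$. These three nodes need not be distinct. For $p\in\mathbb R^I$ and $\delta\ge0$, put

$$e_\alpha(p)=2p_{\alpha^0}-p_{\alpha^+}-p_{\alpha^-},\qquad e'_\alpha(p)=p_{\alpha^-}-p_{\alpha^+},$$

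$$\mathcal N_\delta(p)=\sum_\alpha c_\alpha\big(e_\alpha(p)^2+\delta\,e'_\alpha(p)^2\big).$$

A positive semidefinite form $A$ is *regular* if its kernel consists exactly of the constants. Its dual form, on vectors $\sigma$ with zero sum, is

$$A^*(\sigma)=\sup_p\,\big(2\sigma\cdot p-A(p)\big).$$

The map $A\mapsto A^*$ is continuous on regular forms and reverses inequalities. A network is regular if $\mathcal N_0$ is.

We say that fluxes $q_\alpha^\pm=t_\alpha\pm t'_\alpha$, directed from trunk to branch, *balance* $\sigma$ if the net outflow from each node $i$ is $\sigma_i$. Equivalently, $\sigma\cdot p=\sum_\alpha(t_\alpha e_\alpha(p)+t'_\alpha e'_\alpha(p))$ for all $p$. For a regular network, Lagrange duality gives

$$\mathcal N^*_\delta(\sigma)=\min\Big\{\sum_\alpha c_\alpha^{-1}\big(t_\alpha^2+\delta^{-1}t_\alpha'^2\big):\ \text{the fluxes balance }\sigma\Big\}.\tag{4.1}$$

When $\delta=0$, the minimum is taken with $t'_\alpha=0$.

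Given a set $I_0\subset I$ of *terminals*, the *response* $\Lambda$ is the form on $\mathbb R^{I_0}$ obtained by minimizing $\mathcal N_0$ over the values at the other nodes. If $\sigma$ is supported in $I_0$, then $\mathcal N_0^*(\sigma)=\Lambda^*(\sigma)$.

### 4.2. Synthesis of a prescribed response

**Lemma 4.1.** *Let $A(p)=\sum_l(a_l\cdot p)^2$ be a regular form on $\mathbb R^{I_0}$. Assume that the $a_l$ are nonzero integer vectors with $m$ nonzero entries in total, and that $|a_l|_1\le2^k$. For every $H\ge1$ there is a regular network with $n_J\le Ckm$ junctions, each of conductance $H$ or $4^{k-1}$, such that*

$$\Lambda\le A\le(1+4^kn_J/H)\,\Lambda.$$

*Proof.* Each $a_l$ has zero sum. Adding the same multiple of a coordinate vector to its positive and negative parts, write $a_l=a^+-a^-$, where $a^\pm$ are nonnegative integer vectors with sum $2^k$.

For every binary digit $2^j$ of $a_i^+$, place a token of weight $2^j$ at node $i$. As long as the smallest weight is less than $2^k$, an even number of tokens have that weight. Replace two of them by one token of twice the weight, placed at a new node. Add a *merging* junction of conductance $H$, with the new node as its trunk and the two old nodes as its branches. The process ends with one token, at a node $y^+$. The same construction for $a^-$ gives a node $y^-$.

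Finally, add an *output* junction of conductance $4^{k-1}$, with trunk $y^+$ and both branches at $y^-$. It contributes $4^k(p_{y^+}-p_{y^-})^2$ to $\mathcal N_0$. Doing this for every $l$ uses at most $Ckm$ junctions.

Merging two tokens of weight $2^j$ changes the weighted sum of $p$ over the tokens by $2^je_\alpha(p)$. Therefore

$$\big|a_l\cdot p-2^k(p_{y^+}-p_{y^-})\big|\le2^k\sum|e_\alpha(p)|,$$

where the sum runs over the merging junctions built for $a_l$. The values at the new nodes can be chosen so that all these $e_\alpha$ vanish, which gives $\Lambda\le A$. For arbitrary values, the Cauchy–Schwarz inequality gives $A\le(1+4^kn_J/H)\mathcal N_0$.

For a fixed terminal $i_0$, induction over the merges gives

$$\max_{i\in I}|p_i-p_{i_0}|\le\max_{i\in I_0}|p_i-p_{i_0}|+\big(n_J\,\mathcal N_0(p)\big)^{1/2}.\tag{4.2}$$

In particular, the network is regular. ∎

### 4.3. Removing crossings

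Let $B_i$, $i\in I_0$, be disjoint closed cubes in $D$. A *drawing* of a network in $D$ represents each junction by a point and each node by a polygonal tree, in which $B_i$ is a vertex if the node is the terminal $i$. At every junction point, three leaves of the appropriate trees meet. There are no other intersections.

**Lemma 4.2.** *Every regular form on $\mathbb R^{I_0}$ is a limit of responses of regular networks that have drawings in $D$.*

*Proof.* Write the form as a sum of squares, and approximate the vectors by rational vectors with zero sum. By Lemma 4.1, with a common rescaling of the conductances, the form is a limit of responses of regular networks. Fix one of these networks, and join each junction to its three nodes by polygonal arcs in the connected set $D\setminus\bigcup B_i$. If $d=3$, arcs in general position do not cross.

If $d=2$, we may assume that there are finitely many transversal double crossings. Cut both arcs near each crossing, and regard the resulting pieces of the trees as separate nodes. Label the four ends at a crossing $1,2,3,4$ in cyclic order. Insert a new node $0$ at the center. Add three junctions of conductance $H'$, with trunk $0$ and branch pairs $(1,2)$, $(2,3)$ and $(4,1)$. They can be drawn without crossings in three of the four quadrants.

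These junctions have zero energy exactly when

$$p_1=p_3,\qquad p_2=p_4,\qquad p_0=(p_1+p_2)/2 .$$

Under these constraints, the new network has the same form as the old one. It is therefore regular, and its response tends to the old response as $H'\to\infty$. ∎

## 5. From networks to domains

### 5.1. The limit of narrow junctions

Fix $\theta$ and a regular network. A *layout* consists of two families of sets:

- disjoint closed cubes of side $2\ell$, called *blocks*, one for each junction;
- polytopes $O_i$ with disjoint closures, called *chambers*, one for each node, lying outside the blocks.

In each block we use scaled coordinates $(x,y,x_3)\in[-1,1]^3$, omitting $x_3$ when $d=2$. The block has three *pads*,

$$P^0=\{x=-1,\ |y|\le\tfrac34,\ |x_3|\le\tfrac34\},\qquad P^\pm=\{x=1,\ \tfrac\theta2\le\pm y\le\tfrac34,\ |x_3|\le\tfrac34\},$$

assigned to the nodes $\alpha^0$ and $\alpha^\pm$. We require that $\overline O_i$ meet the blocks exactly in the pads assigned to $i$, and that near each such pad it be a right prism over the pad.

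A drawing yields a layout when its junction points are replaced by small blocks and its trees are thickened into ducts. In the plane, the cyclic order at a junction causes no difficulty, since the two branches may be interchanged. The volume outside the terminal cubes can be made arbitrarily small.

Let $w>0$ be so small that $w_\alpha:=w\sqrt{c_\alpha}\le\theta$ for all $\alpha$. Through block $\alpha$ we cut the *channel*

$$\{(x,y)\in w_\alpha J,\ |x|\le1,\ |x_3|<\tfrac12\}.$$

Its planar section is a copy of $J_{b_\alpha}$, with $b_\alpha=1+\theta/w_\alpha\ge2$. The union $\Omega=\Omega(w)$ of the chambers and channels is a polytope. It is connected because the network is regular.

The gates divide $\Omega$ into *cells* $\Omega_i$, each consisting of $O_i$ and the arms that open into it. For $g\in L^2_0(\Omega)$, set $\sigma_i(g)=\int_{\Omega_i}g$.

**Proposition 5.1.** *Fix the network, $\theta$, the layout and $\beta\ge0$. With $\nu=\ell^dw^2/\rho$ and $\delta=\rho/\tau$,*

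$$\lim_{w\to0}\ \sup_{g\in L^2_0(\Omega),\ \|g\|_{0,\Omega}\le1}\big|\nu(R_\Omega g,g)-\mathcal N_\delta^*(\sigma(g))\big|=0 .$$

*Proof.* In this proof, constants may depend on the fixed data but not on $w$ or $g$. Let $\|g\|_{0,\Omega}\le1$ and $\sigma=\sigma(g)$, so that $|\sigma|\le C$.

Each arm can be prolonged a fixed distance into its chamber. The prolonged arm is convex, and it shares with the chamber a ball that does not depend on $w$. By Lemma 2.2, the divergence has a right inverse $L^2_0(\Omega_i)\to\boldsymbol H^1_0(\Omega_i)$ that is bounded uniformly in $w$.

We also record the scaling. If $\boldsymbol v$ is admissible on $J_{b_\alpha}$, then

$$(\ell^{d-1}w_\alpha)^{-1}\boldsymbol v(x/w_\alpha,y/w_\alpha)\tag{5.1}$$

is a field in the channel with the same fluxes. Its squared strain norm is that of $\boldsymbol v$ divided by $\ell^dw_\alpha^2$. Moreover,

$$\nu\,\frac{E(q)}{\ell^dw_\alpha^2}=c_\alpha^{-1}\big(t^2+\delta^{-1}t'^2\big).\tag{5.2}$$

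*Lower bound.* Let $\boldsymbol u$ be the minimizer in (2.1). The function $g-\sum_i\sigma_i1_{O_i}/|O_i|$ has zero mean on every cell. It is therefore the divergence of a field $\boldsymbol v$ that vanishes on all cell boundaries and satisfies $a(\boldsymbol v,\boldsymbol v)\le C$. The field $\boldsymbol u-\boldsymbol v$ is divergence-free in the channels, and its gate fluxes $q_\alpha$ balance $\sigma$.

If $d=3$, average its first two components over $x_3$ in each channel. The third component vanishes on the top and bottom walls, so the average is divergence-free. It is tangent to the side walls, has the same fluxes, and has no larger strain norm. In both dimensions we obtain

$$a(\boldsymbol u-\boldsymbol v,\boldsymbol u-\boldsymbol v)\ge\sum_\alpha\frac{E_{b_\alpha}(q_\alpha)}{\ell^dw_\alpha^2}.\tag{5.3}$$

Since $E$ is positive definite, $E_{b_\alpha}\ge(1-o(1))E$. Also $\nu a(\boldsymbol v,\boldsymbol v)\to0$. By (4.1), (5.2) and the triangle inequality, $\nu(R_\Omega g,g)\ge\mathcal N^*_\delta(\sigma)-o(1)$.

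*Upper bound.* Let $q_\alpha$ be the optimal fluxes in (4.1), so that $|q_\alpha|\le C$. Fix $\epsilon>0$, take the fields $\boldsymbol v_{q_\alpha}$ of Proposition 3.3, and scale them by (5.1). Multiply them by a fixed cutoff in $x$ that equals $1$ for $|x|\le1/2$ and $0$ near $|x|=1$. Extension by zero gives a field $\boldsymbol u^0\in\boldsymbol H^1_n(\Omega)$.

For small $w$, (3.1) shows that the scaled fields and their gradients are uniformly bounded on $|x|\ge1/2$. Thus $\|\operatorname{div}\boldsymbol u^0\|_{0,\Omega}\le C$. By (3.1) again, the integral of $|\boldsymbol u^0|^2$ is $O(w^{-1})$ on the side walls and $O(|\log w|)$ on the top and bottom walls. From (3.4),

$$a(\boldsymbol u^0,\boldsymbol u^0)\le\sum_\alpha\frac{E(q_\alpha)+\epsilon|q_\alpha|^2}{\ell^dw_\alpha^2}+\frac{C_\epsilon}{w}.$$

Since the fluxes balance $\sigma$, the function $g-\operatorname{div}\boldsymbol u^0$ has zero mean on every cell. Adding a field of bounded energy to $\boldsymbol u^0$ therefore gives a competitor in (2.1). Hence

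$$\nu(R_\Omega g,g)\le\mathcal N^*_\delta(\sigma)+C\epsilon+o(1),$$

with $C$ independent of $\epsilon$. As $\epsilon$ is arbitrary, the proposition follows. ∎

### 5.2. Proof of Theorem 2.1

Take the cubes of a fine grid that lie in $D$, and shrink them slightly to disjoint closed cubes $B_i$. For a vector $\sigma$ with zero sum, put $\iota\sigma=\sum_i\sigma_i1_{B_i}/|B_i|$. Let $P$ be the orthogonal projection onto the range of $\iota$.

As the grid size and the relative shrinkage tend to zero, $P$ converges strongly to the projection onto $L^2_0(D)$. Since $K$ is compact and $K1=0$, we can arrange that

$$\Big|D\setminus\bigcup B_i\Big|<\epsilon,\qquad\|K-PKP\|<\epsilon.$$

The form $\sigma\mapsto(K\iota\sigma,\iota\sigma)+\epsilon\|\iota\sigma\|_{0,D}^2$ is positive definite, so it is the dual of a regular form. Use Lemma 4.2 to choose a network with a drawing whose response is close to that regular form. By (3.3), $\delta=\rho/\tau\le C\theta$. We can therefore fix $\theta$ so small that

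$$\big|\mathcal N^*_\delta(\sigma)-(K\iota\sigma,\iota\sigma)\big|\le2\epsilon\|\iota\sigma\|^2_{0,D}\tag{5.4}$$

for all zero-sum $\sigma$ supported on the terminals.

Next choose a layout whose chambers and blocks have volume at most $\eta$ outside $\bigcup B_i$. Let $\|f\|_{0,D}\le1$, and let $g$ be the projection of $f$ onto $L^2_0(\Omega)$. The range of $P$ lies in $L^2_0(\Omega)$, so $Pf=Pg=\iota\sigma'$ for some $\sigma'$.

The integral of $|g|$ outside $\bigcup B_i$ is at most $\sqrt\eta$. Hence $|\sigma(g)-\sigma'|_1\le2\sqrt\eta$, while $|\sigma(g)|_1\le|D|^{1/2}$. The form $\mathcal N^*_\delta$ does not depend on the layout, so for small $\eta$

$$|\mathcal N^*_\delta(\sigma(g))-\mathcal N^*_\delta(\sigma')|\le\epsilon.$$

Finally, choose $w$ so that the error in Proposition 5.1 is at most $\epsilon$. Combining these bounds with (5.4) gives

$$|\nu(R_\Omega f,f)-(Kf,f)|\le5\epsilon.$$

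Both operators are symmetric, so the first assertion follows after renaming $\epsilon$.

If $K$ is only bounded, it is the strong limit of the finite rank operators $PKP$, to which the first assertion applies. Conversely, strong limits of sequences are bounded, and they preserve symmetry, positivity and the annihilation of constants. ∎

### 5.3. Application to sparse linear systems

If we ask only for spectral equivalence, the construction becomes quantitative.

**Theorem 5.2.** *Let $d=3$ and $\beta=0$, and fix $\gamma>0$. Let $M\in\mathbb Z^{n\times n}$ be nonsingular, with $m\ge2$ nonzero entries, $|M_{ij}|\le m^\gamma$ and $\|M^{-1}\|\le m^\gamma$. In $m\log^{O(1)}m$ operations one can construct a polyhedron $\Omega$, disjoint boxes $B_0,\dots,B_n\subset\Omega$ and a viscosity $\nu$ with the following properties.*

1. *The polyhedron has $O(m\log m)$ vertices and faces, and its coordinates have $O(\log m)$ bits.*
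2. *For $\xi\in\mathbb R^n$, let $p$ be the pressure generated by $\boldsymbol f=0$ and $g_\xi=\sum_{i=1}^n\xi_i\big(1_{B_i}/|B_i|-1_{B_0}/|B_0|\big)$. Let $(\mathbf R\xi)_i$ be the mean of $p$ on $B_i$ minus its mean on $B_0$. Then*

$$c\,(M^TM)^{-1}\le\mathbf R\le C\,(M^TM)^{-1}.$$

*The constants $c,C$ are absolute. The implied constants depend only on $\gamma$.*

*Proof.* Put $x_i=p_i-p_0$ and $A(p)=|Mx|^2$. Apply Lemma 4.1 with $k=O(\log m)$, taking for $H$ the least power of $4$ not smaller than $4^kn_J$. Then $A/2\le\Lambda\le A$. The vector $\sigma=(-\sum\xi_i,\xi_1,\dots,\xi_n)$ satisfies $\sigma\cdot p=\xi\cdot x$, so

$$\xi^T(M^TM)^{-1}\xi\le\mathcal N_0^*(\sigma)\le2\,\xi^T(M^TM)^{-1}\xi.\tag{5.5}$$

By (4.2), $\max_i|p_i-p_0|^2\le m^{O(1)}\mathcal N_0(p)$. We can thus choose $\theta=m^{-O(1)}$, a power of two, such that $\mathcal N_\theta\le2\mathcal N_0$.

Number the nodes and junctions, take $\ell=1$, and center block $\alpha$ at $(0,0,20\alpha)$. To node $i$ assign the vertical bar

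$$B_i=(10i,10i+3)\times(20,23)\times(0,20n_J+20).$$

Erect a prism of height one on each pad, and join it to the appropriate bar by an axis-parallel square duct of side $1/4$. The three ducts of block $\alpha$ stay in the layer $|x_3-20\alpha|<10$. They move to three different heights, run in the $x$ direction in front of the bars, and then turn towards their own bars. Each needs a bounded number of bends. With $w=m^{-O(1)}$ a power of two, this layout has property 1 and can be written down in the stated time. Lemma 2.2 bounds the right inverses on its cells by $m^{O(1)}$, independently of $w$.

Set $\nu=w^2/\theta$, and note that $\xi^T\mathbf R\xi=\nu(R_\Omega g_\xi,g_\xi)$. Since $g_\xi$ vanishes in the channels, (5.3) holds with $\boldsymbol v=0$. By (3.3) and (4.1),

$$\xi^T\mathbf R\xi\ge c\,\mathcal N^*_\theta(\sigma)\ge\tfrac c2\,\mathcal N^*_0(\sigma).$$

For the upper bound, take the optimal fluxes in (4.1) with $\delta=0$. They satisfy $t'_\alpha=0$ and $|t_\alpha|\le m^{O(1)}|\xi|$. Construct $\boldsymbol u^0$ as in Proposition 5.1, with $t_\alpha\boldsymbol z$ in place of $\boldsymbol v_{q_\alpha}$. Where the cutoff varies, (3.1) bounds the scaled field by $C|t_\alpha|/\theta$. The cutoff and the divergence correction therefore cost at most $m^{O(1)}|\xi|^2$, independently of $w$. By (3.2),

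$$\xi^T\mathbf R\xi\le C\mathcal N_0^*(\sigma)+w^2m^{O(1)}|\xi|^2 .$$

Since $\mathcal N^*_0(\sigma)\ge|\xi|^2/\|M\|^2$, a suitable $w=m^{-O(1)}$ makes the last term smaller than $\mathcal N^*_0(\sigma)$. Now (5.5) gives property 2. ∎

**Remark 5.3.** Damped Richardson iteration for $M^TMx=M^Tb$, preconditioned by $\mathbf R$, reduces $|Mx-b|$ by an absolute factor at each step. This remains true if $\mathbf R$ is applied with relative error at most a small constant divided by $\|M\|\,\|M^{-1}\|$. Suppose that the mean pressure differences could be computed, to inverse polynomial relative accuracy, in time nearly linear in the description of the polyhedron. Then all the systems in Theorem 5.2 could be solved in nearly linear time. Our polyhedra have very thin parts, so this says nothing about the cost per element of a shape-regular mesh.

## 6. Preconditioners for the $H(\mathrm{div};\Omega)$-conforming DG method

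Let $d=2$, $\beta=0$ and $\nu=1$, and let $\mathcal T_h$ be a conforming triangulation of a simply connected polygon. We use the lowest order spaces of [2]. Thus $\boldsymbol V_h$ is the $\mathbf{BDM}_1$ space with zero normal trace, and $\mathcal Q_h$ consists of the piecewise constants modulo constants.

On an interior edge $e$, let $\{\cdot\}$ be the average and $[\![\boldsymbol v]\!]$ the symmetric part of $\boldsymbol v^1\otimes\boldsymbol n^1+\boldsymbol v^2\otimes\boldsymbol n^2$. Derivatives are taken elementwise, and edge sums run over interior edges. Set

$$|\boldsymbol v|_*^2=\sum_eh_e^{-1}\|[\![\boldsymbol v]\!]\|^2_{0,e},\qquad\|\boldsymbol v\|^2_{DG}=\|\nabla\boldsymbol v\|^2_{0,\Omega}+|\boldsymbol v|_*^2 .$$

The symmetric bilinear form of the method is determined by

$$a_h(\boldsymbol v,\boldsymbol v)=2\|\boldsymbol\varepsilon(\boldsymbol v)\|_{0,\Omega}^2-4\sum_e\int_e\{\boldsymbol\varepsilon(\boldsymbol v)\}:[\![\boldsymbol v]\!]+2\gamma_0|\boldsymbol v|_*^2 .$$

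The penalty $\gamma_0$ is fixed and sufficiently large in terms of the minimum angle. The discrete trace inequality then gives

$$c\big(\|\boldsymbol\varepsilon(\boldsymbol v)\|^2_{0,\Omega}+|\boldsymbol v|_*^2\big)\le a_h(\boldsymbol v,\boldsymbol v)\le C\|\boldsymbol v\|^2_{DG}.\tag{6.1}$$

The canonical interpolant $I_h$ preserves edge fluxes and satisfies

$$h^{-1}\|\boldsymbol v-I_h\boldsymbol v\|_{0,\Omega}+\|I_h\boldsymbol v\|_{DG}\le C\|\nabla\boldsymbol v\|_{0,\Omega},\qquad\boldsymbol v\in\boldsymbol H^1_n(\Omega).\tag{6.2}$$

The constants in (6.1) and (6.2) depend only on the minimum angle and $\gamma_0$.

### 6.1. Pressure preconditioners of Laplace type

The discrete Schur complement is the form

$$S_h(p)=\sup_{0\ne\boldsymbol v\in\boldsymbol V_h}\frac{(p,\operatorname{div}\boldsymbol v)^2}{a_h(\boldsymbol v,\boldsymbol v)}.$$

By a *graph Laplacian* we mean any form $\mathcal P(p)=\sum_{T,T'}c_{TT'}(p_T-p_{T'})^2$ with $c_{TT'}\ge0$. The triangles $T,T'$ need not be neighbors.

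**Theorem 6.1.** *For all integers $r\ge0$ and $L\ge8$, there is a simply connected polygon with a mesh of $N=8(4r+1)(L+1)$ triangles, with diameters in $[1,3]$ and angles bounded below by an absolute constant, for which the following holds. Let $\mathcal P$ be a graph Laplacian, and suppose that*

$$\lambda\,\mathcal P\le S_h\le\mu\,\mathcal P,\qquad 0<\lambda\le\mu,$$

*on a subspace $Y\subset\mathcal Q_h$ of codimension at most $r$. Then*

$$\mu/\lambda\ge c\,N/(r+1),$$

*where $c$ depends only on $\gamma_0$.*

*Proof.* Let $\theta=1/L$ and $n=4r+1$. Attach the translates $J_2+(0,8j)$, $1\le j\le n$, by their trunk ends to the strip $(-L-1,-L)\times(4,8n+4)$. Cut each translate along its axis and along the lines $x\in\mathbb Z$. Cut the strip into $1\times2$ rectangles. Dividing each quadrilateral by a diagonal gives the mesh.

Let $p_j$ equal $\pm1$ on the two branches of the $j$th junction, and $0$ elsewhere. We claim that, for all $\xi\in\mathbb R^n$,

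$$S_h\Big(\sum_j\xi_jp_j\Big)\le C|\xi|^2,\qquad S_h\Big(\sum_j\xi_j|p_j|\Big)\ge cL|\xi|^2 .\tag{6.3}$$

For $\boldsymbol v\in\boldsymbol V_h$, we have $(p_j,\operatorname{div}\boldsymbol v)=q^--q^+$, with the fluxes taken at the $j$th junction. The set $G$ of Lemma 3.1 consists of four triangles. Averaging $\boldsymbol v$ at their vertices gives a continuous field on $G$. Its difference from $\boldsymbol v$, and the elementwise gradient of that difference, are bounded pointwise by a constant times the norms of the jumps inside $G$. Apply Lemma 3.1 to the averaged field, sum over $j$, and use (6.1). We obtain $\sum_j(p_j,\operatorname{div}\boldsymbol v)^2\le Ca_h(\boldsymbol v,\boldsymbol v)$, which is the first bound.

For the second, let $\boldsymbol v$ equal $\xi_j(2-s)\boldsymbol z$ on the $j$th junction, and zero on the strip. Then $\boldsymbol v\in\boldsymbol H^1_n(\Omega)$, and (3.2) gives $\|\nabla\boldsymbol v\|_{0,\Omega}^2\le C\theta|\xi|^2$. Moreover,

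$$\Big(\sum_j\xi_j|p_j|,\operatorname{div}I_h\boldsymbol v\Big)=-2|\xi|^2.$$

Together with (6.1) and (6.2), this proves (6.3).

Put $D_j=\mathcal P(p_j)$, and relabel so that $D_1\le\dots\le D_n$. Every graph Laplacian satisfies $\mathcal P(|p_j|)\le D_j$. A pair of triangles meets the supports of at most two of the $p_j$, so

$$\mathcal P\Big(\sum_j\xi_jp_j\Big)\le2\sum_jD_j\xi_j^2,\qquad\mathcal P\Big(\sum_j\xi_j|p_j|\Big)\le2\sum_jD_j\xi_j^2 .\tag{6.4}$$

Some nontrivial combination of $|p_1|,\dots,|p_{r+1}|$ lies in $Y$. By (6.3) and (6.4),

$$cL\le2\mu D_{r+1}.\tag{6.5}$$

In particular, $D_{r+1}>0$. Consider the $\mathcal P$-Gram matrix of the $3r+1$ functions $D_j^{-1/2}p_j$ with $j\ge r+1$. Its trace is $3r+1$, and by (6.4) its eigenvalues are at most $2$. At least $r+1$ of them are therefore at least $1/2$. It follows that $Y$ contains a nontrivial combination $p=\sum_{j\ge r+1}\xi_jp_j$ with $\mathcal P(p)\ge\frac12D_{r+1}|\xi|^2$. By (6.3), $\lambda D_{r+1}\le2C$. Combining this with (6.5) gives $\mu/\lambda\ge cL$, after changing $c$, and $L$ is comparable to $N/(r+1)$. ∎

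**Remark 6.2.** Graph Laplacians include the mass matrix $\mathbf M$ modulo constants and every two-point Darcy operator $\mathbf L$, with arbitrary permeability. The class is closed under elimination of auxiliary nodes, so it also contains $(\mathbf M^{-1}+\mathbf L^{-1})^{-1}$, which is the combination used for no-slip walls in [15, 16]. The subspace $Y$ accounts for deflation and for any correction of rank $r$.

### 6.2. The auxiliary space preconditioner on a nonconvex polygon

On a fixed polygon the obstruction has finite dimension. Let $\mathring{\boldsymbol V}_h$ be the divergence-free subspace of $\boldsymbol V_h$, and let $\Pi_h$ be the $L^2$-orthogonal projection onto it. Denote by $A_h$ and $\tilde A_h$ the operators of $a_h$ on $\mathring{\boldsymbol V}_h$ and $\boldsymbol V_h$. With exact auxiliary solves, the preconditioner of [2] is

$$B_h=\Pi_h\tilde A_h^{-1}\Pi_h^* .$$

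**Theorem 6.3.** *Let $\Omega$ be a simply connected polygon whose re-entrant angles are $2\pi>\omega_1\ge\dots\ge\omega_k>\pi$, and let the meshes be shape-regular and quasi-uniform. For all sufficiently small $h$, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $B_hA_h$ satisfy*

$$c\,h^{2\pi/\omega_j-2}\le\mu_j\le C\,h^{2\pi/\omega_j-2}\quad(j\le k),\qquad 1\le\mu_j\le C\quad(j>k).$$

*Here and in the proof, the constants depend on $\Omega$, $\gamma_0$ and the mesh regularity.*

*Proof.* By [2, Section 4], $a_h$ is equivalent to $\|\cdot\|_{DG}^2$. The $a_h$-adjoint of $\Pi_h:\boldsymbol V_h\to\mathring{\boldsymbol V}_h$ is $\tilde A_h^{-1}\Pi_h^*A_h$. Hence the numbers $\sqrt{\mu_j}$ are the singular values of $\Pi_h$. They are at least $1$, since $\Pi_h$ is the identity on $\mathring{\boldsymbol V}_h$. They differ by at most $1$ from the corresponding singular values of $I-\Pi_h$, which we now estimate.

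For $f\in L^2_0(\Omega)$, let $\mathcal G_hf$ be the field of least $L^2$ norm in $\boldsymbol V_h$ whose divergence is the elementwise mean of $f$. Then $(I-\Pi_h)\boldsymbol v=\mathcal G_h\operatorname{div}\boldsymbol v$.

Let $\phi$ solve $\Delta\phi=f$ with $\partial_n\phi=0$. Set $\lambda_j=\pi/\omega_j$ and $\phi_j=\chi_j(r)r^{\lambda_j}\cos(\lambda_j\varphi)$, in polar coordinates at the $j$th corner, where the cutoffs $\chi_j$ have small disjoint supports. The regularity theory on polygons [8, Chapter 4] gives linear functionals $c_j$ such that

$$\phi=\phi_{\rm reg}+\sum_{j\le k}c_j(f)\phi_j,\qquad\|\nabla\phi_{\rm reg}\|_{1,\Omega}+\sum_j|c_j(f)|\le C\|f\|_{0,\Omega}.$$

On the triangles touching the corner, the edge moments give $|I_h\nabla\phi_j|\le Ch^{\lambda_j-1}$. On the other triangles we use the local form of (6.2), together with $|\nabla^2\phi_j|\le Cr^{\lambda_j-2}$. This yields

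$$\|\nabla\phi_j-I_h\nabla\phi_j\|_{0,\Omega}+h\|I_h\nabla\phi_j\|_{DG}\le Ch^{\lambda_j}.\tag{6.6}$$

The field $\mathcal G_hf-I_h\nabla\phi$ lies in $\mathring{\boldsymbol V}_h$, so it is orthogonal to both $\nabla\phi$ and $\mathcal G_hf$. Therefore

$$\|\nabla\phi-\mathcal G_hf\|_{0,\Omega}\le\|\nabla\phi-I_h\nabla\phi\|_{0,\Omega}.\tag{6.7}$$

*Upper bounds.* From (6.2), (6.6), (6.7) and the inverse inequality,

$$\|\mathcal G_hf\|_{DG}\le C\Big(\|f\|_{0,\Omega}+\sum_i|c_i(f)|h^{\lambda_i-1}\Big).$$

Restrict $I-\Pi_h$ to the subspace on which $c_i(\operatorname{div}\boldsymbol v)=0$ for all $i<j$. Its norm there is at most $Ch^{\lambda_j-1}$ if $j\le k$, and at most $C$ if $j=k+1$. The min–max principle gives the upper bounds.

*Lower bounds.* Fix $j\le k$ and fields $\boldsymbol v_i\in\boldsymbol H^1_0(\Omega)$ with $\operatorname{div}\boldsymbol v_i=\Delta\phi_i$. For $\xi\in\mathbb R^j$, put

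$$\phi=\sum_{i\le j}\xi_i\phi_i,\qquad\boldsymbol v=\sum_{i\le j}\xi_iI_h\boldsymbol v_i,\qquad\boldsymbol y=(I-\Pi_h)\boldsymbol v=\mathcal G_h\Delta\phi.$$

Then $\|\boldsymbol v\|_{DG}\le C|\xi|$. Choose the index $i$ that maximizes $|\xi_i|h^{\lambda_i}$, and call the maximum $X$. By (6.6) and (6.7), $\|\nabla\phi-\boldsymbol y\|_{0,\Omega}\le C_1X$.

Let $U$ be the sector of radius $\kappa h$ at the $i$th corner, with $\kappa\ge1$. For small $h$, we have $\|\nabla\phi\|_{0,U}\ge c\kappa^{1/2}X$. Fix $\kappa$ so that $c\kappa^{1/2}\ge2C_1$. Then $\|\boldsymbol y\|_{0,U}\ge C_1X$.

The sector $U$ meets a bounded number of triangles, and these are connected through edges. Inverse estimates bound the oscillation of $\boldsymbol y$ on $U$ by $C\|\boldsymbol y\|_{DG}$. Since $\boldsymbol y$ is tangent to two non-parallel sides, the same bound holds for $|\boldsymbol y|$ on $U$. Thus $\|\boldsymbol y\|_{0,U}\le Ch\|\boldsymbol y\|_{DG}$, and

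$$\|\boldsymbol y\|_{DG}\ge cX/h\ge c\,h^{\lambda_j-1}|\xi| .$$

In particular, the fields $\boldsymbol v$ form a space of dimension $j$. The max–min principle gives the lower bounds. ∎

**Remark 6.4.** Multiply a Chebyshev polynomial for the bounded part of the spectrum by $\prod_{j\le k}(1-x/\mu_j)$. This shows that, in exact arithmetic, preconditioned conjugate gradients reduce the energy error by a factor $\epsilon$ within $k+C\log(2/\epsilon)$ steps. On the L-shaped domain, the iteration count is therefore bounded, as observed in [2], although the condition number grows like $h^{-2/3}$.

## Appendix A. Proof of Lemma 3.2

We construct a stream function on $U=J\cap\{y>0\}$ that equals $0$ on the lower boundary and $1$ on the upper boundary. The function

$$\psi_*=\frac{y-\theta\max(x,0)}{s(x)}$$

has these boundary values. For $x\ne0$, it satisfies $|\nabla\psi_*|\le C/s$ and $|\nabla^2\psi_*|\le C\theta/s^2$. For $0<|x|<1$, the function $\psi_*-y$ and its derivatives up to order two are $O(\theta)$. Its gradient jumps at $x=0$, so we modify it there.

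Near the origin, $U$ is a sector $\varphi_1<\varphi<\varphi_2$ with $|\varphi_1|+|\varphi_2-\pi|\le C\theta$. Set

$$\psi_0=r^{1+\theta}\Phi(\varphi),\qquad\Phi(\varphi)=\sin\frac{\pi(\varphi-\varphi_1)}{\varphi_2-\varphi_1}.$$

This function vanishes on both sides of the sector. We have $\|\Phi-\sin\|_{C^2}\le C\theta$ and

$$\psi_0-y=r^{1+\theta}(\Phi-\sin)+(r^\theta-1)y .$$

For $r<1$, this difference and its gradient are bounded by $C\theta(1+|\log r|)$. Its second derivatives are bounded by $C\theta r^{\theta-1}$. Since $\int_0^1\theta^2r^{2\theta-1}dr=\theta/2$, its squared $H^2$ norm on $r<1/2$ is at most $C\theta$.

At the corner $(0,1)$, make the same construction in the coordinates $(x,1-y)$, and let $\psi_1$ be one minus the result. Then $\psi_1=1$ on the upper boundary, and $\psi_1-y$ satisfies the same estimate.

Let $\chi_0,\chi_1$ be smooth cutoffs, supported in the discs of radius $1/2$ about the two corners and equal to $1$ on the discs of radius $1/4$. Let $\zeta(x)$ be a smooth cutoff supported in $|x|<1/8$ and equal to $1$ near $0$. All three are independent of $\theta$. Define

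$$\psi=\chi_0\psi_0+\chi_1\psi_1+(1-\chi_0-\chi_1)\big(\zeta y+(1-\zeta)\psi_*\big).$$

The part of $\partial U$ where $|x|<1/8$ lies in the two smaller discs, so $\psi$ has the required boundary values. Furthermore,

$$\|\psi-y\|^2_{2,U\cap\{|x|<1\}}\le C\theta,\qquad\|\nabla^2\psi\|^2_{0,U\cap\{|x|>1\}}\le C\theta^2\int_{\mathbb R}s^{-3}dx\le C\theta .$$

Since $\psi=0$ on the negative $x$ axis, its odd extension in $y$ belongs to $H^2(J_b)$ for every $b$. The field $\boldsymbol z=\mathbf{curl}\,\psi$ is admissible, has fluxes $(1,1)$, and satisfies (3.1) and (3.2).

Finally, let $\boldsymbol z'=\mathbf{curl}(\psi^2)=2\psi\boldsymbol z$ on $U$, and $\boldsymbol z'=0$ on the rest of $J$. The space $H^2$ is an algebra on bounded Lipschitz planar domains, and $\boldsymbol z'$ has zero trace on the negative $x$ axis. Hence $\boldsymbol z'$ is admissible. It has fluxes $(1,0)$ and satisfies (3.1). The fields $\boldsymbol z_q=q^-\boldsymbol z+(q^+-q^-)\boldsymbol z'$ have all the stated properties. ∎
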